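# An Exact Threshold for Local Maximization in Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how greedy a bootstrapped update can be if it is to converge with arbitrary linear function approximation. Following a proposal of Melo, Meyn and Ribeiro, we replace the maximum in $Q$-learning by a maximum over a set of policies, to which we attach an explicit radius $R_s$. If $\gamma^2R_s<1$, a weighted form of $Q$-learning, whose updates have a finite $s$-th moment, converges with probability 1 for every basis and satisfies an error bound like that of on-policy TD-learning. If $\gamma^2R_s>1$, every first-order rule with such updates, under mild regularity conditions, fails on a problem with one parameter and no approximation error. This holds whatever traces, importance weights or loss function the rule uses. For symmetric sets of policies, we show that auxiliary weights and memory cannot restore global stability above the threshold.

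## 1. Introduction

$Q$-learning can diverge when combined with linear function approximation (Baird, 1995). Melo et al. (2008) proved that it converges under a matrix inequality comparing the learning policy with the greedy policies. They drew a qualitative principle from it: the larger the discount factor $\gamma$, the closer the evaluated policies must stay to the one that generates the data. They therefore proposed to maximize only over a neighborhood of the learning policy, and left the convergence of that algorithm open.

How large can the neighborhood be? And is the restriction a defect of one-step $Q$-learning, which eligibility traces, importance sampling or better exploration could remove? We answer both questions with one threshold. It is attained by a simple algorithm, and no rule in a class that contains all these devices can exceed it. Three special cases are as follows.

- With bounded updates, the neighborhood can be a $\chi^2$-ball of radius up to $\gamma^{-2}-1$ around the learning policy. The algorithm of Melo et al. attains this radius.
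- With updates of finite variance, one target policy with importance ratio $\rho$ can be evaluated up to $\gamma\|\rho\|_{4/3}=1$. The weights that achieve this use $\rho^{2/3}$ in place of $\rho$.
- Full maximization over $k$ actions is impossible when $\gamma^2k>1$, even on-policy and even with weights of infinite variance.

Section 2 sets up the problem and defines the radius. Section 3 proves the convergence theorem and its two converses. Section 4 discusses the assumptions and earlier work. Two auxiliary results are proved in the appendix.

## 2. Markov Decision Problems

Let $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ be a Markov decision problem (MDP) with a standard Borel state space, $k\ge2$ actions, a bounded reward $r(x,a,y)$ and $0<\gamma<1$. A reward with a random sign is covered by storing the sign in the next state. We write $z=(x,a)$, and $|\cdot|$ for the Euclidean norm.

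### 2.1 Local Maximization

To each state we attach a nonempty compact set $\mathcal N_x$ of probability vectors on $\mathcal A$. We put

$$G_x(q)=\max_{\nu\in\mathcal N_x}\sum_a\nu(a)q(a),\qquad q\in\mathbb R^k,$$

and assume this to be measurable in $x$. The map $G_x$ is positively homogeneous and 1-Lipschitz in the sup-norm. In an episodic task, some states are entered only when a new episode begins, and at those we set $G_x=0$.

For a function $q$ on $\mathcal X\times\mathcal A$, write $(Gq)(x)=G_x(q(x,\cdot))$ and

$$(\mathbf Hq)(x,a)=\int\big(r(x,a,y)+\gamma(Gq)(y)\big)\,\mathsf P_a(x,dy).$$

This operator is a sup-norm contraction. Its fixed point $Q^{\mathcal N}$ is the optimal $Q$-function among policies that respect the sets $\mathcal N_x$. Singletons give policy evaluation, and the full simplex gives $Q^*$.

### 2.2 The Radius of a Set of Policies

Fix one set $\mathcal N$ and a positive probability vector $\pi$. For $1\le s\le\infty$, let $\|\cdot\|_s$ be the norm of $L^s(\pi)$, and define

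$$R_s(\mathcal N,\pi)=\inf_{u>0}\ \|u\|_s\ \max_{\nu\in\mathcal N}\sum_a\frac{\nu(a)^2}{\pi(a)u(a)}.\tag{1}$$

This number is nondecreasing in $s$. With $\chi^2(\nu\|\pi)=\sum_a\nu(a)^2/\pi(a)-1$, it takes the following values.

| Case | $R_s$ | Choice of $u$ |
|---|---|---|
| $s=\infty$ | $1+\max_\nu\chi^2(\nu\Vert\pi)$ | $1$ |
| $s=1$ | $1+\inf_{\pi'}\max_\nu\chi^2(\nu\Vert\pi')$ | $\pi'/\pi$ |
| $\mathcal N=\{\nu\}$, $\rho=\nu/\pi$ | $\Vert\rho\Vert^2_{2s/(s+1)}$ | $\rho^{2/(s+1)}$ |
| $\mathcal N$ the full simplex | $\Vert1/\pi\Vert_s$ | $1/\pi$ |
| $\mathcal N$ symmetric, $\pi$ uniform | $k\max_\nu\vert\nu\vert^2$ | $1$ |

The first, second and fourth rows follow by normalizing $u$. The third is Hölder's inequality $\|\rho^2\|_{s/(s+1)}\le\|u\|_s\|\rho^2/u\|_1$, with a limit taken if $\rho$ has zeros. In the last row, *symmetric* means invariant under permutations of the actions. Averaging over permutations gives $R_1\ge k|\nu|^2$ for each $\nu\in\mathcal N$, which matches $R_\infty$. Note that $R_1$ does not depend on $\pi$.

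## 3. Local Maximization with Linear Function Approximation

We approximate $Q^{\mathcal N}$ by

$$Q_\theta=\phi_0+\phi^\top\theta,\qquad\theta\in\mathbb R^M,$$

where the basis $\phi$ and the fixed offset $\phi_0$ are bounded. The usual linear architecture has $\phi_0=0$. Step sizes are $\alpha_t=\alpha/(t+t_0)$, with $\alpha,t_0>0$. The temporal difference is

$$\Delta_t=r_t+\gamma(GQ_{\theta_t})(x_{t+1})-Q_{\theta_t}(z_t).$$

Melo et al. estimate the maximum by importance sampling. If $\nu_t$ attains it, their temporal difference is

$$\hat\Delta_t=r_t+\gamma\frac{\nu_t(a_{t+1})}{\pi(z_{t+1})}Q_{\theta_t}(z_{t+1})-Q_{\theta_t}(z_t),$$

where $\pi$ is the learning policy and we take $\nu_t=0$ at the end of an episode.

### 3.1 Convergence Below the Threshold

Let $\pi>0$ be a fixed learning policy whose chain is uniformly ergodic, with invariant state-action measure $\mu_\pi$. Assume that the basis functions are linearly independent in $L^2(\mu_\pi)$. Our condition is

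$$\gamma^2\sup_xR_s\big(\mathcal N_x,\pi(x,\cdot)\big)<1.\tag{2}$$

It involves neither the basis nor the transition kernel.

Choose $\beta,\lambda\in(0,1)$ with $\lambda\beta^2$ larger than the left side of (2). Then at each state there is a positive vector $u(x,\cdot)$ with

$$\|u(x,\cdot)\|_s\le\lambda,\qquad\gamma^2\max_{\nu\in\mathcal N_x}\sum_a\frac{\nu(a)^2}{\pi(x,a)u(x,a)}\le\beta^2.\tag{3}$$

Taking the first such vector in an enumeration of $\mathbb Q^k$ makes $u$ measurable. At states that begin an episode we take $u=0$ instead. The algorithm is

$$F_t=1+u(z_t)F_{t-1},\qquad\theta_{t+1}=\theta_t+\alpha_tF_t\,\phi(z_t)\Delta_t,\tag{4}$$

with $F_0=1$. The weight $F_t$ does not depend on $\theta$, so one weight serves all the policies in the neighborhood.

On a two-sided stationary trajectory, let

$$\bar F_t=1+\sum_{j\ge0}u(z_t)u(z_{t-1})\cdots u(z_{t-j}),\qquad m(S)=\mathbb E\big[\bar F_0\,\mathbb I\{z_0\in S\}\big].$$

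Then $m\ge\mu_\pi$, and $m$ has mass at most $1/(1-\lambda)$. Let $\|\cdot\|_m$ be the norm of $L^2(m)$, and $\Pi$ the orthogonal projection onto the family $\{Q_\theta\}$.

**Theorem 1.** *Let $1\le s\le\infty$ and assume (2). Then $\|F_t\|_{L^s}\le1/(1-\lambda)$ for all $t$. From any initial state and parameter, algorithm (4) converges w.p.1 to the unique $\theta^*$ with $Q_{\theta^*}=\Pi\mathbf HQ_{\theta^*}$, and*

$$\|Q_{\theta^*}-Q^{\mathcal N}\|_m\le\frac1{\sqrt{1-\beta^2}}\,\min_\theta\|Q_\theta-Q^{\mathcal N}\|_m.\tag{5}$$

*If $s=\infty$, the same holds with $F_t\equiv1$ and $m=\mu_\pi$, using either $\Delta_t$ or $\hat\Delta_t$.*

**Proof.** Conditioning on the past up to $x_t$ gives $\|F_t\|_{L^s}\le1+\lambda\|F_{t-1}\|_{L^s}$, which proves the first claim.

Let $q,q'$ be bounded and $e=q-q'$. By the Cauchy–Schwarz inequality and (3),

$$\gamma^2(Gq-Gq')^2(x)\le\beta^2\sum_a\pi(x,a)u(x,a)e(x,a)^2.$$

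Jensen's inequality, the Markov property and $u(z_1)\bar F_0\le\bar F_1$ then give

$$\|\mathbf Hq-\mathbf Hq'\|_m^2\le\gamma^2\mathbb E\big[\bar F_0(Gq-Gq')^2(x_1)\big]\le\beta^2\mathbb E\big[\bar F_0u(z_1)e(z_1)^2\big]\le\beta^2\|e\|_m^2.\tag{6}$$

Hence $\Pi\mathbf H$ has a unique fixed point $Q_{\theta^*}$. By Pythagoras' theorem,

$$\|Q_{\theta^*}-Q^{\mathcal N}\|_m^2=\|\Pi\mathbf HQ_{\theta^*}-\Pi\mathbf HQ^{\mathcal N}\|_m^2+\|\Pi Q^{\mathcal N}-Q^{\mathcal N}\|_m^2,$$

and (5) follows from (6).

The ODE associated with (4) is $\dot\theta=h(\theta)$, where $h(\theta)=\int\phi\,(\mathbf HQ_\theta-Q_\theta)\,dm$. We have $h(\theta^*)=0$. By (6) and linear independence, there is $c_0>0$ with

$$(\theta-\theta^*)^\top h(\theta)\le-(1-\beta)\|Q_\theta-Q_{\theta^*}\|_m^2\le-c_0|\theta-\theta^*|^2.$$

It remains to check the averaging conditions of Lemma 5 in the appendix. By uniform ergodicity, the trajectory can be coupled with a stationary one so that the two agree from a finite time $\tau$ on. For $t>\tau$,

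$$F_t-\bar F_t=(F_\tau-\bar F_\tau)\prod_{\tau<i\le t}u(z_i).$$

For each fixed $n$, the product over $n<i\le t$ has mean at most $\lambda^{t-n}$, so it tends to zero w.p.1. Thus $F_t-\bar F_t\to0$. By the ergodic theorem, for every bounded $g$,

$$\frac1T\sum_{t<T}F_t\,g(z_t,x_{t+1})\longrightarrow\mathbb E\big[\bar F_0\,g(z_0,x_1)\big]\quad\text{w.p.1}.\tag{7}$$

Write (4) as $\theta_{t+1}=\theta_t+\alpha_th_t(\theta_t)$, and multiply $r$ and $\phi_0$ by an extra variable $\vartheta$. As a function of $(\vartheta,\theta)$, the map $h_t$ is positively homogeneous, and Lipschitz with constant proportional to $F_t$. By (7), its averages are equi-Lipschitz and converge on a countable dense subset of the unit sphere. They therefore converge uniformly on the sphere. Setting $\vartheta=1$ gives condition (12) of Lemma 5, so $\theta_t\to\theta^*$.

If $s=\infty$, the second inequality in (3) holds with $u\equiv1$, and the argument applies with $F_t=\bar F_t=1$. To treat $\hat\Delta_t$, let

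$$e_t=\frac{\phi(z_t)(\hat\Delta_t-\Delta_t)}{1+|\theta_t|}.$$

These are martingale differences. Their conditional second moments are bounded, because $\sum_a\nu_t(a)^2/\pi(x_{t+1},a)\le\gamma^{-2}$. Hence their averages tend to zero. For a large constant $C$, the numbers $|e_t|+C-\mathbb E[\,|e_t|\mid\text{past}\,]$ dominate $|e_t|$ and have averages tending to $C$. Lemma 5 is deterministic, so it applies on almost every trajectory to the maps $\theta\mapsto h_t(\theta)+(1+|\theta|)e_t$. ∎

The last statement settles the convergence of the update proposed by Melo et al., when its target policy is a local maximizer. For example, let $\pi$ be uniform and the target be $\varepsilon$-greedy. Then (2) reads

$$(1-\varepsilon)^2(k-1)<\gamma^{-2}-1.$$

The admissible weight on the greedy action is thus of order $\sqrt{1-\gamma}$.

Another example is the $\tau$-expectile, $\tau\ge1/2$, on which implicit $Q$-learning is based (Kostrikov et al., 2022). It is the local maximum over those $\nu$ whose ratio $\rho=\nu/\pi$ satisfies $\max\rho\le\frac\tau{1-\tau}\min\rho$ (Bellini et al., 2014). If $\rho$ takes values in $[l,l']$, then $\|\rho\|_2^2\le l+l'-ll'$. It follows that $R_\infty\le1/(4\tau(1-\tau))$, with equality when some set of actions has probability $1-\tau$. At $\gamma=0.99$, exact expectile backups therefore converge for $\tau\le0.57$.

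### 3.2 Failure Above the Threshold

We now fix one set $\mathcal N$, with local maximum $G$, and show that (2) cannot be improved by changing the algorithm. A single transition structure is enough.

**Tree problems.** Fix $0<\eta<1$ and put $\bar\gamma=\gamma(1-\eta)$. The states are the finite words over $\mathcal A$, and episodes begin at the empty word. We identify a pair $(x,a)$ with the word $xa$. After action $a$ in state $x$, the process moves to $xa$ with probability $1-\eta$ and pays nothing. Otherwise the episode ends with a reward $\sigma\in\{-1,1\}$. Every policy gives a uniformly ergodic chain.

For a function $q$ on nonempty words, let

$$(Dq)(z)=q(z)-\bar\gamma\,G\big(q(z\,\cdot)\big).$$

If $\|q\|_\infty\le\eta/2$, let $\mathcal M_q$ be the problem in which the final reward after $z$ has mean $(Dq)(z)/\eta$. In this problem $\mathbf Hq=q$, so $Q^{\mathcal N}=q$.

**First-order rules.** An episode is a pair $\omega=(z,\sigma)$ with $z=a_0\cdots a_n$. It visits the states $x_j=a_0\cdots a_{j-1}$ for $0\le j\le n$. A *rule* assigns to each bounded function $Q$ a learning policy $\pi_Q$ and real coefficients $U_{j,b}(\omega,Q)$, which vanish for $j>n$. It generates episode $\omega_i$ with the policy $\pi_{Q_{\theta_i}}$ and then sets

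$$\theta_{i+1}=\theta_i+\alpha_i\sum_{j}\sum_{b\in\mathcal A}U_{j,b}(\omega_i,Q_{\theta_i})\,\phi(x_j,b).\tag{8}$$

The coefficients may be any measurable functions of the whole episode and the whole current estimate. They may also use knowledge of the transition kernel.

Let $\mathbb E_Q$ denote expectation over an episode generated by $\pi_Q$, with an independent fair sign $\sigma$. We say that the rule has a *finite $s$-th moment* if, for some $K$,

- **(A1)** $\|U_{j,b}(\cdot,Q)\|_{L^s(\mathbb E_Q)}\le K(1+\|Q\|_\infty)$ for all $j,b,Q$.

We also require that the rule responds to rewards, and that it is not discontinuous everywhere near zero.

- **(A2)** There is $c>0$ such that $U_{0,a}((a,1),Q)-U_{0,a}((a,-1),Q)\ge2c$ for every action $a$ and every $Q$ with $\|Q\|_\infty\le1$.
- **(A3)** There are regular functions of arbitrarily small sup-norm. Here $Q$ is *regular* if each $\pi_{Q+\theta f}(x,a)$ and each $U_{j,b}(\omega,Q+\theta f)$ is continuous at $\theta=0$, for every finitely supported $f$.

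Condition (A3) allows rules that switch with the greedy action, since functions without ties are then regular. With their updates accumulated over an episode, $Q(\lambda)$, SARSA$(\lambda)$, Retrace (Munos et al., 2016) and residual gradient (Baird, 1995) satisfy (A1)–(A3) with $s=\infty$. So do their variants with Huber or asymmetric losses. Importance-sampled and emphatic methods are covered whenever they satisfy (A1).

**Theorem 2.** *Let $1<s\le\infty$ and consider a rule satisfying (A1)–(A3). Suppose that either*

- *(a) its learning policy is a fixed vector $\pi$ at every state, and $\bar\gamma^2R_s(\mathcal N,\pi)>1$; or*
- *(b) its learning policy is arbitrary, and $\bar\gamma^2R_1(\mathcal N)>1$.*

*Then the following hold.*

*(i) There are a tree problem and a one-parameter family $Q_\theta=\phi_0+\theta\phi$ with $Q_1=Q^{\mathcal N}$ such that, starting from $\theta_0=0$,*

$$\mathbb P\Big[\limsup_i\theta_i<0\Big]\longrightarrow1\quad\text{as }t_0\to\infty.$$

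*If the zero function is regular, one can take $\phi_0=0$.*

*(ii) Suppose also that the learning policy does not depend on $Q$, and that $U_{j,b}=\sum_{t=j}^nc_{j,b}(a_0\cdots a_t)\Delta_t$ for fixed coefficients $c_{j,b}$. If all rewards are zero, there is a family $Q_\theta=\theta\phi$ for which, when $t_0$ is large, $\theta_i\to\infty$ w.p.1 from every $\theta_0>0$.*

The proof places a prize deep in the tree. The prize makes the value at the root positive, but it is met too rarely to affect the mean update. A small cost at the root then pushes the estimate the wrong way.

**Proof.** *Step 1: constants.* Let $s'$ be the conjugate exponent of $s$. Apply Lemma 4 with $A=\bar\gamma^2$, using the exponent $s$ in case (a) and $1$ in case (b). After rescaling, it gives a random vector $\xi\ge0$, bounded by some $C\ge1$, with

$$\bar\gamma\,G(\xi)=1,\qquad\varrho<1.$$

Here $w(a)=\mathbb E\,\xi(a)^2$, and $\varrho=\|w\|_{s'}$ in case (a), while $\varrho=\max_aw(a)$ in case (b). Fix $N\ge1$ with

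$$2\eta^{-1}k(N+1)KC\varrho^{N/2}\le\frac c{8k},\tag{9}$$

and let $\epsilon=\eta/(4C^N)$. Choose a regular $\phi_0$, equal to zero if zero is regular, with

$$\|\phi_0\|_\infty\le\frac\eta4,\qquad k(N+1)K\|\phi_0\|_\infty<\frac{\epsilon^2c}{8k}.\tag{10}$$

For finitely supported $f$, write

$$U(f)=\sum_{j,b}U_{j,b}(\omega,\phi_0)f(x_jb),\qquad B(f)=\eta^{-1}\,\mathbb E_{\phi_0}\big[\sigma\,U(f)\,(Df)(z)\big].$$

Each coefficient here has $L^s$ norm at most $2K$, and $B(\epsilon f)=\epsilon^2B(f)$.

*Step 2: a function with $B(f)<0$.* Let $a^\circ$ be an action that $\pi_{\phi_0}$ takes at the root with probability at least $1/k$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Define

$$f(a^\circ)=\tfrac12,\qquad f(a^\circ a_1\cdots a_j)=\xi_1(a_1)\cdots\xi_j(a_j)\quad(1\le j\le N),$$

and $f=0$ on all other words. Then $0\le f\le C^N$. Since $\bar\gamma G(\xi_i)=1$, we have $Df=-\frac12$ at $a^\circ$, $Df=f$ on words of length $N+1$, and $Df=0$ elsewhere.

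The episode ends at $z=a^\circ$ with probability at least $\eta/k$. By (A2), such episodes contribute at most $-c/(4k)$ to $B(f)$.

For an episode with $n=N$, averaging over the $\xi_i$ and using $\mathbb E\,\xi\le w^{1/2}$ gives

$$\mathbb E_\xi\big[f(x_jb)f(z)\big]\le C\prod_{1\le i<j}w(a_i)\prod_{\max(j,1)\le i\le N}w(a_i)^{1/2}.$$

In case (b), the right side is at most $C\varrho^{N/2}$. In case (a), the actions are independent with law $\pi$, and $\|w^{1/2}\|_{s'}\le\varrho^{1/2}$. So the right side has $L^{s'}$ norm at most $C\varrho^{N/2}$.

Apply Hölder's inequality and sum over the $k(N+1)$ pairs $(j,b)$. On average over the $\xi_i$, the episodes with $n=N$ contribute at most the left side of (9). We can therefore fix a realization with

$$B(f)\le-\frac c{8k}.\tag{11}$$

*Step 3: the mean update at zero.* Let $\phi$ be finitely supported with $\|\phi\|_\infty\le\eta/4$. In the problem $\mathcal M_{\phi_0+\phi}$ we have $Q_1=Q^{\mathcal N}$. The law of an episode has density

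$$1+\eta^{-1}\sigma\,D(\phi_0+\phi)(z)\le2$$

relative to the law with a fair sign. Let $h(\theta)$ be the mean of the sum in (8). Then

$$h(0)=\ell(\phi)+\eta^{-1}\mathbb E_{\phi_0}\big[\sigma\,U(\phi)\,\big(D(\phi_0+\phi)-D\phi_0\big)(z)\big],$$

where $\ell(\phi)=\mathbb E_{\phi_0}[(1+\eta^{-1}\sigma D\phi_0(z))\,U(\phi)]$ is linear in $\phi$.

For a fixed support, the second term is $O(\|\phi\|_\infty^2)$. So if $\ell$ is not identically zero, a small multiple of a function with $\ell<0$ gives $h(0)<0$.

If $\ell$ is identically zero, take $\phi=\epsilon f$. We have $|D(\phi_0+\phi)-D\phi_0-D\phi|\le2\|\phi_0\|_\infty$. By (10) and (11),

$$h(0)\le\epsilon^2B(f)+k(N+1)K\|\phi_0\|_\infty<0.$$

*Step 4: the iterates.* The function $h$ is a sum over episodes, and each term is continuous at $0$ because $\phi_0$ is regular. By (A1) and Hölder's inequality, episodes longer than $L$ contribute $O((1-\eta)^{L/s'})$, uniformly for $|\theta|\le1$. Hence $h$ is continuous at $0$. Choose $\delta\in(0,1]$ and $c_1>0$ with $h\le-c_1$ on $[-\delta,\delta]$.

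Write $\theta_{i+1}=\theta_i+\alpha_iY_i$ and $p=\min(s,2)$. By (A1), the conditional $p$-th moment of $Y_i$ is $O((1+|\theta_i|)^p)$. Consider the event that

$$\alpha_i|Y_i|\le\frac\delta{10}(1+|\theta_i|)\ \text{ for all }i,\qquad\sup_I\Big|\sum_{i<I}\alpha_i\big(Y_i-h(\theta_i)\big)\mathbb I\{|\theta_i|\le\delta\}\Big|\le\frac\delta{10}.$$

For martingale differences $X_i$ and $1<p\le2$, the Burkholder and Doob inequalities give $\mathbb E\sup_I|\sum_{i<I}X_i|^p\le C_p\sum_i\mathbb E|X_i|^p$. Together with Markov's inequality, this shows that the event fails with probability $O(\sum_i\alpha_i^p)$. That bound tends to zero as $t_0\to\infty$.

Suppose the event holds. During a stay in $[-\delta,\delta]$ that begins at time $i_0$, and up to and including the exit step,

$$\theta_i\le\theta_{i_0}+\frac\delta5-c_1\sum_{i_0\le l<i}\alpha_l.$$

Since $\sum_i\alpha_i=\infty$, the first stay ends, and it ends on the left. A step from below $-\delta$ lands below $-4\delta/5$. All later iterates are therefore at most $-3\delta/5$. This proves (i).

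*Step 5: divergence.* Under the assumptions of (ii), zero is regular, so $\phi_0=0$ and $U_{j,b}(\omega,0)=c_{j,b}(z)\sigma$. Take $\phi=f$ from Step 2 and set all rewards to zero. For $\theta>0$, the temporal difference $\Delta_t$ is proportional to $\theta$, vanishes for $t>N$, and has conditional mean $-\theta(Df)(z_t)$. Hence

$$\theta_{i+1}=\theta_i(1+\alpha_iZ_i),$$

with $Z_i$ bounded and i.i.d. The probability of visiting a pair is $1/\eta$ times the probability of ending there, so $\mathbb EZ_i=-B(f)>0$. For large $t_0$ all the factors exceed $1/2$. Since $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$, the sum of their logarithms tends to infinity w.p.1. ∎

Since $\eta$ can be arbitrarily small, Theorems 1 and 2 meet at $\gamma^2R_s=1$. They also concern the same class of algorithms. Accumulated over episodes, (4) is a rule satisfying (A1)–(A3). It still converges, because Lemma 5 applies to the episode sums with $h/\eta$ in place of $h$. Case (b) is sharp as well: if $\gamma^2R_1<1$, some learning policy $\pi'$ has $\gamma^2R_\infty(\mathcal N,\pi')<1$.

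The failure in (i) is severe. When $\phi_0=0$, the only basis function is $Q^{\mathcal N}$ itself. The rule learns a negative multiple of it, and so ranks the actions in reverse order at every state.

For a single target policy and $s=2$, the threshold is $\gamma\|\rho\|_{4/3}=1$. Emphatic weighting (Sutton et al., 2016) corresponds to $u=\gamma\rho$ and has bounded variance when $\gamma\|\rho\|_2<1$. Tuning its decay rate (Hallak et al., 2016) reaches $\gamma^2\|\rho\|_2<1$. We have $\|\rho\|_{4/3}^2\le\|\rho\|_2$, with strict inequality unless $\rho$ is constant on its support. The choice $u\propto\rho^{2/3}$ therefore extends both ranges, and Theorem 2 shows that no rule goes further.

### 3.3 Algorithms with Memory

A rule of the form (8) carries only $\theta$ from one episode to the next. Many algorithms also keep auxiliary weights, target networks or stored data. For symmetric $\mathcal N$, which includes the full simplex, a single MDP obstructs all of these. In it, the function to be learned is uncorrelated with the entire record of actions and rewards.

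Call an agent *blind* if its actions depend only on past actions, past rewards and private randomness. Let $\mathcal O$ be the $\sigma$-algebra generated by that randomness and by all actions and rewards, past and future.

**Theorem 3.** *Let $\mathcal N$ be symmetric, $R=k\max_{\nu\in\mathcal N}|\nu|^2$ and $\gamma^2R>1$. There is an MDP with compact state space, uniformly ergodic under every policy, in which $Q^{\mathcal N}(x,\cdot)$ is non-constant with positive probability and yet, for every blind agent,*

$$\mathbb E\big[Q^{\mathcal N}(x_t,b)\,\big|\,\mathcal O\big]=0\qquad\text{for all }t\text{ and }b.$$

**Proof.** Choose $\eta$ with $\bar\gamma^2R>1$. Let $\nu\in\mathcal N$ have maximal norm, and let $\xi$ be a uniformly random permutation of $\nu/|\nu|^2$. Symmetry and the Cauchy–Schwarz inequality give

$$G(\xi)=1,\qquad\mathbb E\,\xi(a)=\mathbb E\,\xi(a)^2=1/R.$$

The vector $\xi$ is non-constant because $R>1$.

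For a continuous function $g$ with values in $[0,1]$, consider a *level* $v\ge0$ that moves to

$$v'=\frac{v+1}{\bar\gamma}\Big((1-g(v))\,\xi(a)+\frac{g(v)}R\Big),$$

with a fresh $\xi$ at each step. The law of this chain does not depend on the actions, as long as they are independent of the vectors $\xi$. Every compactly supported invariant law has mean $\bar v=1/(\bar\gamma R-1)$. With $d(v)=(v+1)g(v)-1$, we have

$$v\,\xi(a)-\bar\gamma v'=d(v)\big(\xi(a)-1/R\big)-1/R.$$

We use two choices of $g$. The first is $g\equiv1$. The point mass at $\bar v$ is then invariant, and $\mathbb E[v\,d(v)]=\bar v^2>0$.

The second is $g(v)=\min(v/L,1)$, with $L\ge\bar v$. Levels above $L$ decrease, and levels below $L$ have bounded successors. The chain is thus a Feller chain on a compact interval and has an invariant law. Choose $\delta\in(0,1]$ with $\kappa=\|\xi(a)/\bar\gamma\|_{L^{2+\delta}}<1$. Under the invariant law,

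$$\|v\|_{L^{2+\delta}}\le\kappa\big(\|v\|_{L^{2+\delta}}+1\big),$$

so this norm is bounded independently of $L$. For large $L$,

$$\mathbb E[v\,d(v)]\le L^{-\delta}\,\mathbb E\big[v^{1+\delta}(v+1)\big]-\bar v<0.$$

We now define the MDP. Each episode begins by drawing one of the two functions $g$, and then a level from the corresponding invariant law. We choose the two probabilities so that $\mathbb E[v\,d(v)]=0$. The state is $(g,v,\xi)$, with a flag marking the start of an episode. After each action, with probability $1-\eta$, the level moves as above and nothing is paid. Otherwise the episode ends with a reward $\sigma=\pm1$ of mean

$$\frac\epsilon\eta\Big(v\,\xi(a)-\bar\gamma v'-(1-\bar\gamma)\frac{\bar v}R\Big)=\frac\epsilon\eta\,d(v)\big(\xi(a)-1/R\big)+\text{constant},$$

where $\epsilon>0$ is small enough for this to lie in $[-1,1]$. Since $G(\xi)=1$, substitution in the Bellman equation gives

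$$Q^{\mathcal N}(x,b)=\epsilon\big(v\,\xi(b)-\bar v/R\big).$$

Restarting with probability $\eta$ makes every policy uniformly ergodic.

Consider one episode of a blind agent. Condition on the private randomness, the earlier observations and the last index $n$ of the episode. This fixes the actions, and each pair $(g,v_j)$ has the initial law. For $j\le n$, the variable $X=Q^{\mathcal N}(x_j,b)$ therefore has mean zero. Moreover,

$$\mathbb E[X\sigma]=\frac\epsilon\eta\,\mathbb E\big[X\,d(v_n)\,(\xi_n(a_n)-1/R)\big].$$

For $j<n$ this vanishes, because $\xi_n$ is independent of the other factors. For $j=n$ it equals

$$\frac{\epsilon^2}\eta\,\mathbb E[v\,d(v)]\,\operatorname{Cov}\big(\xi(b),\xi(a_n)\big)=0.$$

As $\sigma$ takes only two values, $\mathbb E[X\mid\sigma]=0$. Later observations depend on the states of this episode only through $\sigma$, and the claim follows. ∎

No such MDP exists when $\gamma^2R<1$. Under the uniform policy in stationarity, (6) with $F\equiv1$ gives

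$$\mathbb E\big[r_0\,Q^{\mathcal N}(z_0)\big]\ge(1-\gamma\sqrt R)\,\|Q^{\mathcal N}\|_{\mu_\pi}^2.$$

To apply Theorem 3, take the single basis function $\phi=Q^{\mathcal N}$. Consider an algorithm that keeps any number of weights and sees states only through the linear functions those weights define. Suppose it updates each weight by a linear combination of visited features, with integrable coefficients. This covers target networks, experience replay, double $Q$-learning and Greedy-GQ (Maei et al., 2010).

With all weights held at zero, such an algorithm is blind and its coefficients are $\mathcal O$-measurable. Every mean update is then zero, so the origin is an equilibrium of its ODE. The correct solution, $\theta=1$, cannot be globally asymptotically stable.

## 4. Discussion

The threshold is a worst-case statement over bases and MDPs. A particular problem may be well behaved above it, and we leave the case $\gamma^2R_s=1$ open. Theorem 1 treats a fixed learning policy. It applies to each phase of a scheme that periodically recenters the neighborhood, but says nothing about the resulting sequence of policies.

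The two converses differ in strength. Theorem 2 concerns the actual iterates, for rules that update once per episode and keep no other memory. Theorem 3 allows memory, but gives only a wrong equilibrium, which we do not claim is attracting. Both concern updates that are linear in the features. They do not apply to search procedures such as the tournament of Xie and Jiang (2021).

### 4.1 Related Work

The condition of Melo et al. (2008) was weakened by Chen et al. (2022), who also noted that their version cannot hold for a complete basis when $\gamma^2k\ge1$. Lim and Lee (2025) and Lee and Lim (2026) give other sufficient conditions, all of which involve the basis. Meyn (2024) proves that the iterates are bounded under nearly greedy exploration.

The closest precedents for the unweighted case of Theorem 1 concern robust and risk-averse evaluation (Tamar et al., 2014; Köse and Ruszczyński, 2021). These works bound the largest density ratio, where we need only its second moment. The passage from a contraction to the bound (5) is due to Tsitsiklis and Van Roy (1997, 1999).

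The recursion for $F_t$ comes from emphatic TD-learning (Sutton et al., 2016; Yu, 2015), which builds on Precup et al. (2001). The contraction argument in the emphatic norm is that of Hallak et al. (2016). What is new in Theorem 1 is the optimal multiplier $u$, and its use for a whole set of policies. Weighting by occupancy ratios is another way to restore a contraction in policy evaluation (van der Laan and Kallus, 2026). Theorem 2 limits the moments of any such weights that work for every basis.

Earlier counterexamples treat particular algorithms. Touati et al. (2018) show that Tree Backup and Retrace can diverge. Mehta and Meyn (2026) show that the projected Bellman equation can have a second solution even when $Q^*$ lies in the span of the basis. We know of no earlier converse that covers all traces and weightings and has a matching algorithm.

Geometric amplification along a chain of states also underlies the statistical lower bound of Wang et al. (2021). The quantity $\log R_1$ is the information radius of order two (Sibson, 1969). Lemma 4 is a finite-dimensional form of the change-of-density argument of Maurey (1974). Lemma 5 is an elementary averaging result of a known type (see Liu et al., 2025).

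### 4.2 Concluding Remarks

The principle suggested by Melo et al. holds in an exact form, and for many more algorithms than the one they studied. Among rules with bounded updates and a fixed learning policy, their local maximization already has the largest possible range. Unbounded weights extend that range by exactly the difference between $R_\infty$ and $R_s$, and no choice of weights or exploration takes it beyond $R_1$. It would be interesting to know whether Theorem 3 holds without symmetry, with $R_1$ as its threshold.

## References

- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54.
- Chen, Z., Zhang, S., Doan, T. T., Clarke, J.-P., and Maguluri, S. T. (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*, 146.
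- Hallak, A., Tamar, A., Munos, R., and Mannor, S. (2016). Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*.
- Köse, Ü., and Ruszczyński, A. (2021). Risk-averse learning by temporal difference methods with Markov risk measures. *JMLR*, 22.
- Kostrikov, I., Nair, A., and Levine, S. (2022). Offline reinforcement learning with implicit Q-learning. *ICLR*.
- Lee, D., and Lim, H.-D. (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
- Lim, H.-D., and Lee, D. (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865.
- Liu, S., Chen, S., and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 26.
- Maei, H. R., Szepesvári, C., Bhatnagar, S., and Sutton, R. S. (2010). Toward off-policy learning control with function approximation. *ICML*.
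- Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11.
- Mehta, P., and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Melo, F. S., Meyn, S. P., and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*. Corrected version: arXiv:2611.10981.
- Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Trans. Automatic Control*, 69.
- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Precup, D., Sutton, R. S., and Dasgupta, S. (2001). Off-policy temporal-difference learning with function approximation. *ICML*.
- Sibson, R. (1969). Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 14.
- Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17.
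- Tamar, A., Mannor, S., and Xu, H. (2014). Scaling up robust MDPs using function approximation. *ICML*.
- Touati, A., Bacon, P.-L., Precup, D., and Vincent, P. (2018). Convergent Tree Backup and Retrace with function approximation. *ICML*.
- Tsitsiklis, J. N., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42.
- Tsitsiklis, J. N., and Van Roy, B. (1999). Optimal stopping of Markov processes. *IEEE Trans. Automatic Control*, 44.
- van der Laan, L., and Kallus, N. (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Xie, T., and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Yu, H. (2015). On convergence of emphatic temporal-difference learning. *COLT*.

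## A. Auxiliary Results

The first result is the duality that makes Theorems 1 and 2 match. When no good multiplier $u$ exists, it produces the random vector from which the counterexample is built.

**Lemma 4.** *Let $1\le s\le\infty$, with conjugate exponent $s'$, and let $A>1/R_s(\mathcal N,\pi)$. There is a random vector $\xi\ge0$, taking finitely many values, with $G(\xi)=1$ and $\|\mathbb E\,\xi^2\|_{s'}<A$. The square is taken coordinatewise.*

**Proof.** Otherwise, the convex hull of $\{q^2:q\ge0,\ G(q)=1\}$ is disjoint from the open ball of radius $A$ in $L^{s'}(\pi)$. Separating the two sets gives $u$ with $\|u\|_s=1$ and

$$\sum_a\pi(a)u(a)q(a)^2\ge A\qquad\text{whenever }q\ge0\text{ and }G(q)=1.$$

The inequality persists if we replace each $u(a)$ by $|u(a)|+\epsilon$, with $\epsilon>0$. By homogeneity, its left side is then at least $A\,G(q)^2$ for every $q\ge0$.

For $\nu\in\mathcal N$, take $q=\nu/(\pi u)$ and $T=\sum_a\nu(a)^2/(\pi(a)u(a))$. The left side equals $T$, and $G(q)\ge T$. Hence $T\le1/A$. By (1), $R_s\le(1+\epsilon)/A$ for every $\epsilon>0$, a contradiction. ∎

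**Lemma 5.** *Let $h_t:\mathbb R^M\to\mathbb R^M$ be $L_t$-Lipschitz with $|h_t(0)|\le L_t$, and suppose that $T^{-1}\sum_{t<T}L_t$ has a finite limit. Suppose that*

$$\sup_\theta\frac{\big|\sum_{t<T}(h_t(\theta)-h(\theta))\big|}{1+|\theta|}=o(T),\tag{12}$$

*where $(\theta-\theta^*)^\top h(\theta)\le-c_0|\theta-\theta^*|^2$ for some $c_0>0$ and all $\theta$. Then the recursion $\theta_{t+1}=\theta_t+\alpha_th_t(\theta_t)$, with $\alpha_t=\alpha/(t+t_0)$, converges to $\theta^*$.*

**Proof.** After a translation, which changes $L_t$ by a constant factor, we may take $\theta^*=0$. The assumptions give $|h(\theta)|=O(1+|\theta|)$.

Fix a small $\kappa>0$ and let $n'=\lceil(1+\kappa)n\rceil$. The estimates below hold for $n$ large in terms of $\kappa$, with constants independent of both. On the block $n\le t<n'$,

$$\alpha_t=\frac\alpha n\big(1+O(\kappa)\big),\qquad\sum_{n\le t<n'}\alpha_tL_t=O(\kappa).$$

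The discrete Gronwall inequality gives

$$|\theta_t-\theta_n|=O(\kappa)(1+|\theta_n|),\qquad n\le t\le n'.\tag{13}$$

Replacing $\theta_t$ by $\theta_n$ and $\alpha_t$ by $\alpha/n$ throughout the block therefore causes an error of $O(\kappa^2)(1+|\theta_n|)$. By (12),

$$\theta_{n'}=\theta_n+\alpha\kappa\,h(\theta_n)+O(\kappa^2)(1+|\theta_n|).$$

Taking squared norms, for small $\kappa$,

$$|\theta_{n'}|^2\le(1-\alpha c_0\kappa)|\theta_n|^2+O(\kappa^2).$$

Iterating over consecutive blocks and using (13) gives $\limsup_t|\theta_t|^2=O(\kappa)$. Since $\kappa$ was arbitrary, $\theta_t\to0$. ∎
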